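\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{exam}{Example}[section]
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}

\title{An Interlacing Proof of the S-Lemma with Equality\\
For Quadratic Fractional Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nguyen, Sheu and Xia computed the infimum of a ratio of quadratic
functions under a two-sided quadratic constraint by semi-definite
programming (SDP). Their main theorem is an S-lemma with equality,
which they proved by homogenization, Dines' theorem, separation of
convex sets and Farkas' lemma. We give a short proof that uses none of
these tools and quotes no other alternative theorem. On a generic line,
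two points where the constraint function has opposite signs interlace
with its two zeros. Since a quadratic function is convex or concave on
every line, this shows that the lower and upper bounds which a
multiplier must satisfy are compatible. The constraint qualification
serves only to exclude an affine constraint, so the argument also
proves the later, sharp theorem of Xia, Wang and Sheu. The exact SDP
formulations follow in a few lines.
\end{abstract}

\section{Introduction}\label{sec:1}
Consider the quadratic fractional program
\begin{equation}\label{P}
{\rm (P)}\qquad \lambda^*=\inf\left\{\frac{f_1(x)}{f_2(x)}:x\in X\right\},
\qquad X=\{x\in\R^n:u\le g(x)\le v\},
\end{equation}
where $f_1$, $f_2$ and $g(x)=x^TBx+2d^Tx+\alpha$ are quadratic
functions, $B$ is symmetric, and $f_2>0$ on $X$. Throughout, a
\emph{quadratic function} is a real polynomial of degree at most two.
A number $\lambda$ is a lower bound for (P) exactly when
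$f_1-\lambda f_2\ge0$ on $X$. To compute $\lambda^*$ by an SDP, one
therefore needs a certificate for this inequality.

Nguyen, Sheu and Xia \cite{NSX} located the difficulty in the boundary
constraint $h(x)=0$, where $h=g-u$ or $h=g-v$. They worked under two
hypotheses.

\medskip
\noindent{\bf Assumption A}\quad
$\inf_{x\in\R^n}g(x)<u\le v<\sup_{x\in\R^n}g(x)$.

\medskip
\noindent{\bf Assumption B}\quad
For some $\zeta$ with $h(\zeta)=0$, every $x$ with $x^TBx=0$ satisfies
$(B\zeta+d)^Tx=0$.

\medskip
\noindent Their main theorem is the following.

\begin{theorem}[Extended S-lemma with equality {\cite[Sect.~2.2]{NSX}}]
\label{main}
Let Assumptions A and B hold and let $\lambda\in\R$. The system
$f_1(x)-\lambda f_2(x)<0$, $h(x)=0$ has no solution if and only if some
$\mu\in\R$ satisfies
\[
f_1(x)-\lambda f_2(x)+\mu h(x)\ge0\qquad\text{for all }x\in\R^n.
\]
\end{theorem}

In \cite{NSX} the origin is also moved so that $h(0)=0$. This affects
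neither assumption, and we do not need it.

The proof in \cite{NSX} translates $\zeta$ to the origin, homogenizes,
and uses Assumption B to exclude solutions at infinity. The homogeneous
problem is then settled by Dines' convexity theorem \cite{Dines}, a
separating line and Farkas' lemma. One can abbreviate this last part by
quoting the non-strict Finsler lemma. However, that lemma is itself the
homogeneous case of Theorem \ref{main}, so the quotation only moves the
work elsewhere.

Xia, Wang and Sheu \cite[Theorem 3]{XWS} later showed that Assumption B
can be weakened to $B\ne0$, and they determined the exceptions when
$B=0$. They also rely on the homogeneous theorem, and they treat the
points at infinity in five cases by constructing curves on $\{h=0\}$.
Flores-Baz\'an and Opazo \cite{FO} obtain an S-lemma with equality from
an analysis of the joint range of two nonhomogeneous quadratics,
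followed by convex separation. Closest to the present note is the
geometric proof of Nguyen and Sheu \cite{NS}, which we describe
following the accounts in \cite{NCS,WSN}. They characterize the pairs
for which $\{h=0\}$ separates $\{f<0\}$, finding in particular that $h$
must be affine, and they show that the S-lemma with equality fails
exactly for those pairs.

Our proof has two steps, and each has a precedent. The first is Lemma
\ref{side}, whose statement is contained in the characterization of
Nguyen and Sheu. We prove it by looking at four points on one line. The
second step applies the lemma to $f+\mu h$ and finds the multiplier by
comparing the values of $-f/h$ on $\{h>0\}$ and on $\{h<0\}$. For
homogeneous forms, this comparison of ratios and its reduction to the
null vectors of a plane are classical; see Kre\u{\i}n and \v{S}mul'jan
\cite{KS} and \cite[Chap.~II]{Bog}. Our contribution is the observation
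that interlacing carries out the comparison directly for nonhomogeneous
functions, with no computation and no points at infinity to examine. We
claim novelty only for this proof, and not for the statements.

Section \ref{sec:2} contains the complete proof of Theorem \ref{main},
followed by examples. Section \ref{sec:3} derives the SDP formulations
for an equality, a two-sided and a one-sided constraint. Section
\ref{sec:4} concludes.

\section{The S-lemma with equality}\label{sec:2}
In this section $h(x)=x^TBx+2d^Tx+\gamma$ is any quadratic function,
with $B$ symmetric.

\subsection{Four points on a line}\label{sec:2.1}

\begin{lemma}\label{side}
Suppose that $B\ne0$, and let $q$ be a quadratic function with $q\ge0$
on $\{h=0\}$. Then $q\ge0$ on $\{h>0\}$, or $q\ge0$ on $\{h<0\}$.
\end{lemma}

\begin{proof}
Otherwise there are points $x,y$ with
\[
h(y)<0<h(x),\qquad q(x)<0,\qquad q(y)<0.
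\]
These inequalities are strict, and a nonzero polynomial cannot vanish
on a ball. After moving $x$ slightly, we may therefore assume that
$(x-y)^TB(x-y)\ne0$.

On the line through $x$ and $y$, the function $h$ now has degree
exactly two, and it has opposite signs at $x$ and $y$. Hence it has two
distinct zeros $z,z'$ on this line, and they interlace with $x,y$: one
of $z,z'$ lies between $x$ and $y$, and one of $x,y$ lies between $z$
and $z'$. By hypothesis, $q(z)\ge0$ and $q(z')\ge0$.

On the same line, $q$ is convex or concave. If it is convex, it is
negative on the segment $[x,y]$, which contains $z$ or $z'$. If it is
concave, it is nonnegative on the segment $[z,z']$, which contains $x$
or $y$. Both are impossible.
\end{proof}

\subsection{The multiplier}\label{sec:2.2}

\begin{theorem}\label{Seq}
Suppose that $B\ne0$ and that $h$ takes both positive and negative
values. For every quadratic function $f$, the following are equivalent.
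\begin{enumerate}
\item[(i)] $f\ge0$ on $\{h=0\}$.
\item[(ii)] There is $\mu\in\R$ such that $f+\mu h\ge0$ on $\R^n$.
\end{enumerate}
When (i) holds, one may take
\begin{equation}\label{mu}
\mu=\inf_{h(y)<0}\ \frac{-f(y)}{h(y)}.
\end{equation}
\end{theorem}

\begin{proof}
Clearly (ii) implies (i). Assume (i). On $\{h\ne0\}$ put $r=-f/h$, so
that
\begin{equation}\label{factor}
f+th=(t-r)h\qquad\text{on }\{h\ne0\},\text{ for every }t\in\R.
\end{equation}
Then $r(x)\le r(y)$ whenever $h(y)<0<h(x)$. Indeed, if $r(y)<t<r(x)$,
then $q=f+th$ is negative at both $x$ and $y$ by \eqref{factor}, while
it is nonnegative on $\{h=0\}$ by (i). This contradicts Lemma
\ref{side}.

Since $h$ takes both signs, the number $\mu$ in \eqref{mu} is therefore
finite, with $r\le\mu$ on $\{h>0\}$ and $r\ge\mu$ on $\{h<0\}$. Thus
$f+\mu h\ge0$ on $\{h\ne0\}$ by \eqref{factor}, and on $\{h=0\}$ by (i).
\end{proof}

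\begin{proof}[Proof of Theorem \ref{main}]
By Assumption A, $h$ takes both signs. If $B=0$, then Assumption B
gives $d^Tx=0$ for every $x$, so $h$ is constant, a contradiction.
Hence Theorem \ref{Seq} applies to $f=f_1-\lambda f_2$.
\end{proof}

\begin{rem}\label{affine}
The same argument settles the affine case of \cite[Theorem 3]{XWS}.
Suppose that $B=0$, that $h$ takes both signs, and that (i) holds. Then
(ii) holds if and only if $f$ is convex. For necessity, a nonnegative
quadratic function is convex, and $f+\mu h$ has the same Hessian as
$f$. For sufficiency, every $q=f+th$ is convex. For a convex $q$ the
conclusion of Lemma \ref{side} needs only the zero of $h$ between $x$
and $y$, so the proof of Theorem \ref{Seq} applies unchanged.
\end{rem}

\subsection{Examples}\label{sec:2.3}

\begin{exam}
Neither hypothesis of Theorem \ref{Seq} can be dropped, even for $n=1$.
The pair $h(x)=x$, $f(x)=-x^2$ satisfies (i) but not (ii). Here the
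second zero in the proof of Lemma \ref{side} is missing. The pair
$h(x)=x^2$, $f(x)=x$ also satisfies (i) but not (ii). Here $\{h<0\}$ is
empty, and $r(x)=-1/x$ is unbounded above on $\{h>0\}$.
\end{exam}

\begin{exam}
The function $h(x)=x_2^2+2x_1$ is noted in \cite[Sect.~2.3]{NSX} to
violate Assumption B. Indeed, $x=(1,0)^T$ satisfies $x^TBx=0$ and
$(B\zeta+d)^Tx=1$ for every $\zeta$. Since $B\ne0$ and $h$ takes both
signs, Theorem \ref{Seq} still applies, to every $f$.
\end{exam}

\section{Exact SDP formulations of the fractional problem}\label{sec:3}
For $q(x)=x^TAx+2b^Tx+c$ with $A$ symmetric, write
\[
M(q)=\begin{pmatrix}A&b\\ b^T&c\end{pmatrix}.
\]
The quadratic form of $M(q)$ takes the value $t^2q(x/t)$ at $(x,t)$
when $t\ne0$. By continuity,
\begin{equation}\label{psd}
q\ge0\text{ on }\R^n\quad\Longleftrightarrow\quad M(q)\succeq0.
\end{equation}
Also, if $S\subseteq\R^n$ is nonempty and $f_2>0$ on $S$, then
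\begin{equation}\label{lower}
\inf_{x\in S}\frac{f_1(x)}{f_2(x)}
=\sup\{\lambda\in\R:f_1-\lambda f_2\ge0\text{ on }S\},
\end{equation}
where $\sup\emptyset=-\infty$. In each theorem below, the values of
$\lambda$ that are feasible for the SDP form exactly the set on the
right of \eqref{lower}. Consequently each SDP attains its value when
that value is finite, whether or not the fractional problem does.

\subsection{An equality constraint}

\begin{theorem}\label{eqSDP}
Let Assumption A hold, let $B\ne0$, and let $h=g-u$ or $h=g-v$. Then
\[
\inf_{h(x)=0}\frac{f_1(x)}{f_2(x)}
=\sup_{\lambda,\mu\in\R}
\{\lambda:M(f_1)-\lambda M(f_2)+\mu M(h)\succeq0\}.
\]
\end{theorem}

\begin{proof}
The set $\{h=0\}$ lies in $X$, and it is nonempty because $h$ takes
both signs. Combine \eqref{lower}, Theorem \ref{Seq} for
$f=f_1-\lambda f_2$, and \eqref{psd}.
\end{proof}

Assumptions A and B imply $B\ne0$, so this contains the SDP formula of
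\cite[Sect.~2.2]{NSX}. Taking denominator $1$ and an arbitrary
quadratic numerator $f$ gives
\[
\inf_{h(x)=0}f(x)=\sup_{\mu\in\R}\ \inf_{x\in\R^n}\bigl(f(x)+\mu h(x)\bigr),
\]
which contains the strong duality theorem of that section.

\subsection{A two-sided constraint}
In \cite{NSX}, problem (P) is split into an interior case and two
boundary cases. The S-lemma with interval bounds of Wang and Xia
\cite{WX} allows a single SDP instead. The part of it that we need
follows by reading off the sign of the multiplier \eqref{mu}.

\begin{theorem}\label{twoSDP}
Let Assumption A hold and let $B\ne0$. Then the value of (P) is
\[
\lambda^*=\sup_{\lambda\in\R,\ \mu_1,\mu_2\ge0}
\{\lambda:M(f_1)-\lambda M(f_2)+\mu_1M(u-g)+\mu_2M(g-v)\succeq0\}.
\]
\end{theorem}

\begin{proof}
Fix $\lambda$ and put $f=f_1-\lambda f_2$. By \eqref{psd} and
\eqref{lower}, it suffices to show that $f\ge0$ on $X$ if and only if
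$f+\mu_1(u-g)+\mu_2(g-v)\ge0$ on $\R^n$ for some $\mu_1,\mu_2\ge0$. The
``if'' part is clear.

Let $f\ge0$ on $X$. Lemma \ref{side}, applied to $f$ and $g-u$, shows
that $f\ge0$ on $\{g>u\}$ or $f\ge0$ on $\{g<u\}$. Put $h=u-g$ in the
first case and $h=g-v$ in the second. Since $f\ge0$ on $X$, in either
case $f\ge0$ on $\{h\le0\}$. By Assumption A, Theorem \ref{Seq} applies
to $h$ and gives $f+\mu h\ge0$ on $\R^n$. Every ratio in \eqref{mu} is
nonnegative, so $\mu\ge0$. Take the other multiplier to be zero.
\end{proof}

\subsection{A one-sided constraint}
The corresponding formula in \cite[Sect.~3]{NSX} rests on Yakubovich's
S-lemma \cite{Yaku}. That lemma follows from Theorem \ref{Seq} by
adding a squared slack variable, a device used in \cite{XWS}.

\begin{theorem}\label{oneSDP}
Suppose that $g(\bar x)<0$ for some $\bar x$, and that $f_2>0$ on
$\{g\le0\}$. Then, whether or not $B=0$,
\[
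\inf_{g(x)\le0}\frac{f_1(x)}{f_2(x)}
=\sup_{\lambda\in\R,\ \mu\ge0}
\{\lambda:M(f_1)-\lambda M(f_2)+\mu M(g)\succeq0\}.
\]
\end{theorem}

\begin{proof}
Suppose that $f=f_1-\lambda f_2$ is nonnegative on $\{g\le0\}$. The
function $h(x,s)=g(x)+s^2$ on $\R^{n+1}$ takes both signs and has a
nonzero quadratic part. Moreover $f(x)\ge0$ whenever $h(x,s)=0$.
Theorem \ref{Seq} gives $\mu$ with $f(x)+\mu g(x)+\mu s^2\ge0$ for all
$(x,s)$. Letting $s\to\infty$ shows that $\mu\ge0$, and setting $s=0$
shows that $f+\mu g\ge0$ on $\R^n$. Conversely, any such $\mu$ forces
$f\ge0$ on $\{g\le0\}$. Now use \eqref{psd} and \eqref{lower}.
\end{proof}

\section{Conclusion}\label{sec:4}
The S-lemma with equality follows from two facts in one variable: the
zeros of a parabola interlace with any two points where it has opposite
signs, and a quadratic function is convex or concave. The proof also
explains the hypotheses. The condition $B\ne0$ supplies the second zero
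on the line, and Assumption A makes the multiplier \eqref{mu} finite.
Assumption B plays no role beyond ensuring $B\ne0$.

\begin{thebibliography}{99}

\bibitem{Bog} J. Bogn\'ar, \emph{Indefinite Inner Product Spaces},
Springer, Berlin, 1974.

\bibitem{Dines} L. L. Dines, \emph{On the mapping of quadratic forms},
Bull. Amer. Math. Soc., 47 (1941), pp.~494--498.

\bibitem{FO} F. Flores-Baz\'an and F. Opazo, \emph{Characterizing the
convexity of joint-range for a pair of inhomogeneous quadratic
functions and strong duality}, Minimax Theory Appl., 1 (2016),
pp.~257--290. See also arXiv:1508.01612.

\bibitem{KS} M. G. Kre\u{\i}n and Ju. L. \v{S}mul'jan,
\emph{Plus-operators in a space with indefinite metric}, Mat. Issled.,
1 (1966), pp.~131--161 (in Russian).

\bibitem{NCS} H.-Q. Nguyen, Y.-C. Chu and R.-L. Sheu, \emph{On the
convexity for the range set of two quadratic functions},
arXiv:2503.01225.

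\bibitem{NS} H.-Q. Nguyen and R.-L. Sheu, \emph{Geometric properties
for level sets of quadratic functions}, J. Global Optim., 73 (2019),
pp.~349--369.

\bibitem{NSX} V.-B. Nguyen, R.-L. Sheu and Y. Xia, \emph{An SDP
approach for solving quadratic fractional programming problems},
arXiv:1402.4198, 2014.

\bibitem{WSN} M.-C. Wang, R.-L. Sheu and H.-Q. Nguyen, \emph{Last two
pieces of the puzzle for unsolvability of a system of two quadratic
(in)equalities}, arXiv:2608.30571, 2026.

\bibitem{WX} S. Wang and Y. Xia, \emph{Strong duality for generalized
trust region subproblem: S-lemma with interval bounds}, Optim. Lett., 9
(2015), pp.~1063--1073; arXiv:1407.0465.

\bibitem{XWS} Y. Xia, S. Wang and R.-L. Sheu, \emph{S-lemma with
equality and its applications}, Math. Program., 156 (2016),
pp.~513--547; arXiv:1403.2816.

\bibitem{Yaku} V. A. Yakubovich, \emph{S-procedure in nonlinear control
theory}, Vestnik Leningrad. Univ., 1 (1971), pp.~62--77 (in Russian).

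\end{thebibliography}
\end{document}
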